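# Subdifferential representation formula and inclusion criteria: a short proof by homogenization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Correa, Gajardo and Thibault showed that an inclusion $\delta f\subset K^0+\Gamma$ passes to the Clarke subdifferential from any operator $\delta f$ representing it. Here $K^0$ is a weak-star closed convex cone in the dual of a Banach space, and $\Gamma$ is a closed convex-valued operator. Either $\Gamma$ is locally bounded, or $K^0$ is trivial or compactly based and two asymptotic conditions hold. We derive this theorem from a single inclusion for homogenized limits. The same inclusion gives the assertions on limiting and singular operators, after a necessary correction concerning the set on which the hypothesis is imposed.

*Keywords:* Subdifferential representation formula; Clarke subdifferential; Asymptotic operator; Homogenization; Monotonicity

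## 1. Introduction

Following the work of Clarke [2] on normal cones, Rockafellar [11] recovered the Clarke subdifferential of a lower semicontinuous (lsc) function on $\mathbb R^p$ from limits and singular limits of proximal subgradients:

$$\partial_C f(x)=\overline{co}\,[\partial_P^L f(x)+\partial_P^{L,\infty}f(x)].\tag{1.1}$$

Infinite dimensional formulae of this kind are due, among others, to Borwein and Strojwas [1], Treiman [13], and Mordukhovich and Shao [8]. Meanwhile, many properties of $f$ were characterized by conditions on $\partial_C f$. The model result is the equivalence between convexity of $f$ and monotonicity of $\partial_C f$, obtained in finite dimensions by Poliquin [9].

Correa, Gajardo and Thibault [3] linked the two subjects by showing that such conditions can be tested on any operator $\delta f$ satisfying a formula like (1.1). Their main result, [3, Theorem 3.1], concerns inclusions

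$$\delta f(x)\subset K^0+\Gamma(x),$$

where $K^0$ is a cone and $\Gamma$ is a set-valued operator. Their Theorems 3.2 and 4.1, and through them their criteria for Lipschitzian and cone decreasing behavior, come from particular choices of $\Gamma$.

The only proof known to us is the original one. Under each of two sets of hypotheses, it treats separately the limiting subgradients, the singular subgradients and the closedness of $K^0+\Gamma(x)$. This makes six arguments. In the compactly based case, each of the three first proves by contradiction that the components in $K^0$ are bounded, and then uses compactness a second time.

Our purpose is to replace all six by one inclusion,

$$(K^0+\Gamma)^t(x)\subset K^0+\Gamma^t(x)\qquad(t\ge0),\tag{1.2}$$

valid under the hypotheses of that theorem. Here $A^t(x)$ collects the bounded weak-star limits of elements of $t_jA(x_j)$ as $t_j\to t$ and $x_j\to x$. The value $t=0$ handles singular subgradients, and $t=1$ handles both limiting subgradients and closedness. Letting $t$ vary also removes the preliminary boundedness argument: we can rewrite the decomposition as a convex combination whose parameters already lie in a compact set. No result of [3] is used, and the only tools are the Banach–Steinhaus, Banach–Alaoglu and Krein–Šmulian theorems.

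Homogenization is a classical device; see Rockafellar [10, Sections 8 and 9] and the cosmic limits of Rockafellar and Wets [12, Chapters 3 and 4]. Closedness of sums under an asymptotic condition and local compactness goes back to Dieudonné [4], and limits of asymptotic directions in normed spaces were studied by Luc and Penot [7]. The way condition (i) below excludes a limit point of the compact base is taken from [3]. What is new here is the shorter proof.

Two points in [3] need repair. First, its assertions (a) and (b) are printed for an arbitrary subset $D$ of $\operatorname{Dom}\delta^Lf$, and are false in that generality. We prove them with the hypothesis that the original proof actually uses (Remark 3.1). Assertion (c), on the Clarke subdifferential, is proved as stated. Second, the original closedness argument in (c) covers only bounded nets, and the Krein–Šmulian theorem fills this gap (Remark 3.2).

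Section 2 contains the definitions. In Section 3 we prove (1.2) and the theorem. Section 4, which is not needed for that proof, deduces from the theorem three monotonicity results that have separate proofs in [3].

## 2. Representation formula and homogenized limits

Throughout, $X$ is a real Banach space with dual $X^*$, and $\overset{*}{\rightharpoonup}$ denotes $w^*$-convergence. By the Banach–Steinhaus theorem, $w^*$-convergent sequences and $w^*$-compact sets are norm bounded. We use the Krein–Šmulian theorem ([6]; see [5, Theorem V.5.7]) in this form: *a convex subset of $X^*$ that contains the limits of its bounded $w^*$-convergent nets is $w^*$-closed.* An eventually bounded net is always replaced by a bounded tail.

We fix a lsc function $f:X\to\mathbb R\cup\{+\infty\}$, with Clarke subdifferential $\partial_Cf$, and an operator $\delta f:X\rightrightarrows X^*$ that is empty valued where $f=+\infty$. Write $x_k\to_f x$ when $x_k\to x$ and $f(x_k)\to f(x)$, and put $\operatorname{Dom}A=\{x:A(x)\ne\emptyset\}$. The limiting and singular limiting operators are defined through sequences:

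$$\begin{aligned}
\delta^Lf(x)&=\{x^*:\ x_k^*\overset{*}{\rightharpoonup}x^*\text{ for some }x_k\to_fx,\ x_k^*\in\delta f(x_k)\},\\
\delta^L_\infty f(x)&=\{x^*:\ \alpha_kx_k^*\overset{*}{\rightharpoonup}x^*\text{ for some }\alpha_k\to0^+,\ x_k\to_fx,\ x_k^*\in\delta f(x_k)\}.
\end{aligned}$$

Constant sequences and the choice $\alpha_k=1/k$ show that

$$\delta f(x)\subset\delta^Lf(x),\qquad\text{and}\qquad 0\in\delta^L_\infty f(x)\ \text{ if }\ \delta^Lf(x)\neq\emptyset.\tag{2.1}$$

The next two definitions come from [3].

**Definition 2.1.** The operator $\delta f$ satisfies the *representation formula* in an open set $U$ if $\delta f\subset\partial_Cf$ and

$$\partial_Cf(x)=\overline{co}^{\,w^*}\big(\delta^\Lambda f(x)+\delta^\Lambda_\infty f(x)\big)\qquad(x\in U)\tag{2.2}$$

for some operators with $\delta^\Lambda f\subset\delta^Lf$ on $U$ and $0\in\delta^\Lambda_\infty f\subset\delta^L_\infty f$ on $U\cap\operatorname{Dom}\delta^L_\infty f$.

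Nothing else about $\partial_Cf$ enters the proof.

**Definition 2.2.** Let $A:X\rightrightarrows X^*$ and $x\in X$.

- $A$ is *locally bounded* at $x$ if it maps some neighborhood of $x$ into a bounded set.
- $A$ is *closed* at $x$ ($w_b^*-\|\cdot\|$ closed in [3]) if $A(x)$ contains every $w^*$-limit of a bounded net $x_j^*\in A(x_j)$ with $x_j\to x$.
- The value $A_\infty(x)$ of the *asymptotic operator* consists of the $w^*$-limits of bounded nets $z_j\in\alpha_jA(x_j)$ with $x_j\to x$ and $\alpha_j\to0^+$.

The last two notions belong to one family.

**Definition 2.3.** For $t\ge0$, the *homogenized limit* $A^t(x)$ is the set of $w^*$-limits of bounded nets $z_j\in t_jA(x_j)$, where $x_j\to x$, $t_j>0$ and $t_j\to t$.

We have

$$A^0(x)=A_\infty(x),\qquad A^{\theta t}(x)=\theta A^t(x)\ \ (\theta>0),\qquad A^1(x)=A(x)\ \text{ if $A$ is closed at }x.\tag{2.3}$$

The first equality is the definition. For the second, multiply $t_j$ and $z_j$ by $\theta$ or $\theta^{-1}$. For the third, divide $z_j$ by $t_j\to1$, and use constant nets for the reverse inclusion. Since $w^*$-convergent sequences are bounded, we also have

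$$\delta f\subset A\text{ near }x\quad\Longrightarrow\quad\delta^Lf(x)\subset A^1(x)\ \text{ and }\ \delta^L_\infty f(x)\subset A^0(x).\tag{2.4}$$

## 3. Representation formula and inclusion criteria

In this section $K^0\subset X^*$ is a $w^*$-closed convex cone and $\Gamma:X\rightrightarrows X^*$ is an operator. At a point $x$, consider the conditions:

(i) $\Gamma_\infty(x)\cap-K^0\subset\{0\}$;

(ii) $K^0=\{0\}$, or $K^0=\mathbb R_+S$ for a $w^*$-compact set $S$ with $0\notin S$;

(iii) $\Gamma(x)+\Gamma_\infty(x)\subset\Gamma(x)$.

We begin with inclusion (1.2).

**Lemma 3.1.** *If $\Gamma$ is locally bounded at $x$, or if* (i) *and* (ii) *hold at $x$, then $(K^0+\Gamma)^t(x)\subset K^0+\Gamma^t(x)$ for every $t\ge0$.*

**Proof.** Let $z\in(K^0+\Gamma)^t(x)$. As $K^0$ is a cone, $z$ is the $w^*$-limit of a bounded net

$$z_j=a_j+t_jb_j,\qquad a_j\in K^0,\quad b_j\in\Gamma(x_j),\quad x_j\to x,\quad 0<t_j\to t.$$

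If $\Gamma$ is locally bounded at $x$, or if $K^0=\{0\}$, then $a_j$ is eventually bounded. A subnet $w^*$-converges to some $a\in K^0$, and $z-a\in\Gamma^t(x)$.

Otherwise write $a_j=\lambda_js_j$ with $\lambda_j\ge0$ and $s_j\in S$, and put $\theta_j=1/(1+\lambda_j)$. Then

$$\theta_jz_j-(1-\theta_j)s_j\in\theta_jt_j\,\Gamma(x_j),$$

and the net on the left is bounded. Along a subnet, $(\theta_j,s_j)$ converges to a point $(\theta,s)$ of the compact set $[0,1]\times S$. Hence

$$\theta z-(1-\theta)s\in\Gamma^{\theta t}(x).$$

By (i), $-s\notin\Gamma^0(x)$, so $\theta>0$. Dividing by $\theta$ and using (2.3), we get

$$z\in\tfrac{1-\theta}{\theta}\,s+\Gamma^t(x)\subset K^0+\Gamma^t(x).\qquad\square$$

We now turn to the theorem of Correa, Gajardo and Thibault.

**Theorem 3.1.** *Let $U\subset X$ be open, let $D\subset X$, and let $\Gamma$ be closed at each point of $U\cap D$. Consider the inclusions*

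$$\delta f(x)\subset K^0+\Gamma(x)\qquad\text{for all }x\in U,\tag{3.1}$$

$$\delta^Lf(x)+\delta^L_\infty f(x)\subset K^0+\Gamma(x)\qquad\text{for all }x\in U\cap D,\tag{3.2}$$

$$\delta f(x)\subset K^0+\Gamma(x)\qquad\text{for all }x\in U\cap D.\tag{3.3}$$

(a) *If $\Gamma$ is locally bounded at each point of $U\cap D$, then* (3.1) $\Rightarrow$ (3.2) $\Rightarrow$ (3.3). *In particular, the three are equivalent when $U\cap\operatorname{Dom}\delta f\subset D$.*

(b) *The same conclusions hold if, instead,* (i), (ii) *and* (iii) *are satisfied at each point of $U\cap D$.*

(c) *Under the hypotheses of* (a) *or* (b), *suppose also that $\delta f$ satisfies the representation formula in $U$, that $D=\operatorname{Dom}\delta^\Lambda f$, and that $\Gamma$ has convex values. Then* (3.1) *is equivalent to*

$$\partial_Cf(x)\subset K^0+\Gamma(x)\qquad\text{for all }x\in U.\tag{3.4}$$

**Proof.** Put $A=K^0+\Gamma$. For $x\in U\cap D$, Lemma 3.1 and (2.3) give

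$$A^1(x)\subset A(x),\qquad A^0(x)\subset K^0+\Gamma_\infty(x).\tag{3.5}$$

(a) and (b). Condition (iii) holds in both cases, because local boundedness gives $\Gamma_\infty(x)\subset\{0\}$. Assume (3.1) and let $x\in U\cap D$. By (2.4), (3.5), (iii) and $K^0+K^0\subset K^0$,

$$\delta^Lf(x)+\delta^L_\infty f(x)\subset A^1(x)+A^0(x)\subset K^0+K^0+\Gamma(x)+\Gamma_\infty(x)\subset A(x).$$

This is (3.2). It implies (3.3) by (2.1).

(c) Since $\delta f\subset\partial_Cf$, (3.4) implies (3.1). Conversely, assume (3.1) and let $x\in U$. If $x\notin D$, then $\partial_Cf(x)=\emptyset$ by (2.2).

Let $x\in D$. The $w^*$-limit of a bounded net in $A(x)$ belongs to $A^1(x)\subset A(x)$. So the convex set $A(x)$ is $w^*$-closed by the Krein–Šmulian theorem. By (2.1) we have $x\in\operatorname{Dom}\delta^L_\infty f$, and therefore (3.2) gives $\delta^\Lambda f(x)+\delta^\Lambda_\infty f(x)\subset A(x)$. Now (2.2) yields $\partial_Cf(x)\subset A(x)$. $\square$

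The following remarks explain the two repairs announced in the introduction.

**Remark 3.1.** In [3], assertions (a) and (b) state that (3.3) $\Leftrightarrow$ (3.2) for every $D\subset\operatorname{Dom}\delta^Lf$. The proof there applies the inclusion at approximating points that need not lie in $D$, so it really assumes (3.1).

The printed statement can fail. Take $X=U=\mathbb R$, $f=|\cdot|$, $\delta f(x)=\{\operatorname{sign}x\}$ with $\operatorname{sign}0=0$, $D=\{0\}$, $K^0=\{0\}$ and $\Gamma\equiv\{0\}$. The hypotheses of (a) and (b) hold, and so does (3.3). But $1\in\delta^Lf(0)$, so (3.2) fails.

The condition $U\cap\operatorname{Dom}\delta f\subset D$ is automatic for $D=\operatorname{Dom}\delta^Lf$, by (2.1). It is also automatic in the setting of (c), by (2.2). The applications in [3] all go through (c), so the correction does not affect them.

**Remark 3.2.** In [3], the $w^*$-closedness of $K^0+\Gamma(x)$ under the hypotheses of (b) is derived from the claim that the convergent nets involved are bounded. In infinite dimensions this already fails for $K^0=\{0\}$ and $\Gamma\equiv X^*$.

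In fact every proof of (c) must use the completeness of $X$. Let $X$ be an incomplete normed space, let $\xi$ be a point of its completion outside $X$, and put $H=\{x^*\in X^*:\langle x^*,\xi\rangle=0\}$. This hyperplane contains the limits of its bounded $w^*$-convergent nets. It is $w^*$-dense, because $\xi$ is not a $w^*$-continuous functional.

Let $f$ be the indicator function of $\{0\}$, so that $\partial_Cf(0)=X^*$. Set $\delta f(0)=\delta^\Lambda f(0)=H$ and $\delta^\Lambda_\infty f(0)=\{0\}$, with empty values elsewhere. With $U=X$, $K^0=\{0\}$ and $\Gamma\equiv H$, all the other hypotheses of (b) and (c) hold. Yet (3.1) is true and (3.4) is false.

## 4. The case of inequalities and monotonicity

Taking $K^0=\{0\}$ transfers inequalities from $\delta f$ to $\partial_Cf$.

**Corollary 4.1.** *Let $\delta f$ satisfy the representation formula in an open set $V$. Let $h:V\to X$ and $r:V\to\mathbb R$ be continuous, and let $\gamma\ge0$. If*

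$$\langle x^*,h(x)\rangle+\gamma\|x^*\|\le r(x)\tag{4.1}$$

*for all $x\in V$ and $x^*\in\delta f(x)$, then* (4.1) *holds for all $x\in V$ and $x^*\in\partial_Cf(x)$.*

**Proof.** For $x\in V$, let $\Gamma(x)$ be the convex set of solutions $x^*$ of (4.1), and let $\Gamma(x)=\emptyset$ elsewhere. Multiply (4.1) at $x_j$ by $t_j$ and pass to the limit, using the $w^*$-lower semicontinuity of the norm. This gives

$$\langle z,h(x)\rangle+\gamma\|z\|\le t\,r(x)\qquad(x\in V,\ z\in\Gamma^t(x)).$$

For $t=1$, this shows that $\Gamma$ is closed at $x$. For $t=0$, it gives (iii) by the triangle inequality. Theorem 3.1(c) therefore applies with $K^0=\{0\}$. $\square$

With $h$ and $r$ constant, this is the transfer step in the criterion for directionally Lipschitzian behavior in [3, Proposition 3.6].

An operator is *hypomonotone* in $U$ with constant $\rho\ge0$ if any two elements $(x,x^*)$, $(y,y^*)$ of its graph with $x,y\in U$ satisfy

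$$\langle x^*-y^*,x-y\rangle\ge-\rho\|x-y\|^2.$$

It is *monotone* if this holds with $\rho=0$. It is *quasimonotone* if $\langle x^*,y-x\rangle$ and $\langle y^*,x-y\rangle$ are never both positive for such elements. We recover [3, Propositions 2.1–2.3].

**Corollary 4.2.** *Let $\delta f$ satisfy the representation formula in an open set $U$. Each of these three properties holds for $\partial_Cf$ in $U$ if and only if it holds for $\delta f$ in $U$.*

**Proof.** Each property passes from $\partial_Cf$ to the smaller operator $\delta f$. Conversely, suppose that $\delta f$ has the property, and fix $y\in U$ and $y^*\in\delta f(y)$. Apply Corollary 4.1 with $\gamma=0$, $h(x)=y-x$ and

- $V=U$ and $r(x)=\langle y^*,y-x\rangle+\rho\|x-y\|^2$ in the monotone and hypomonotone cases;
- $V=\{x\in U:\langle y^*,x-y\rangle>0\}$ and $r=0$ in the quasimonotone case.

The defining relation thus holds, over $U$, between any element of the graph of $\partial_Cf$ and any element of the graph of $\delta f$. Since the relation is symmetric, we may repeat the argument with $(y,y^*)$ fixed in the graph of $\partial_Cf$. This gives the property for $\partial_Cf$. $\square$
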